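# Guided Quantile Regression When the Guide Has Seen the Data

Claude

*Autonomous unpublished manuscript*

A guided smoother should be about as accurate as its guide when the guide is good, and about as accurate as an unguided benchmark when it is not. We determine the cost of this requirement when the guide is an arbitrary random function that may depend on the sample in an unknown way. We work with $L_2$ loss at a fixed confidence level, a conditional quantile function in a known Hölder ball of order $s$ on $[0,1]^d$, and known upper and lower bounds on the joint density. Let $a$ be the strong mixing coefficient between the guide and the sample. If a large enough constant factor is allowed, the smallest attainable squared remainder has order
$$n^{-1}+\min\{(a/n)^{2s/(2s+d)},\ n^{-4s/(4s+d)}\}.$$
One estimator attains this order without knowing $a$. It does so for independent data, and for $\alpha$-mixing series with bounded pair densities and a large enough polynomial mixing exponent. For unrestricted guides and a factor below 2, the remainder cannot be of smaller order than the nonparametric rate $n^{-2s/(2s+d)}$. For guides trained on the past of a series, $\alpha$-mixing and $\beta$-mixing with the same exponent $\iota$ lead to different rates when $2<\iota<d/(4s)$.

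KEY WORDS: Aggregation; Confidence ball; Data leakage; Grothendieck's inequality; Minimax lower bound; Strong mixing.

## 1. INTRODUCTION

Guided smoothing begins with a preliminary curve and lets the data correct it (Hjort and Glad 1995; Glad 1998). El Ghouch and Genton (2009) developed the method for conditional quantiles of strongly mixing series. They also stated its aim: the final fit should lose nothing to the unguided smoother, yet should follow the guide whenever the guide is better.

Their theory concerns a fixed parametric family. Their practical advice goes further, since they suggest exploring the data, selecting a model, and adjusting it after visual inspection. A guide made in this way depends on the sample through a process that cannot be written down or repeated on a subsample. The same is true of a pretrained predictor whose training data may overlap the sample. This article asks how much of the stated aim can be achieved for such guides.

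### 1.1 Guarantees for Guided Smoothers

Most guarantees rest on independence. When two candidate curves are independent of a validation sample, one can match the better of them up to a squared remainder of order $1/n$ (Tsybakov 2003). Shan and Yang (2009) combined quantile estimators through data splitting. Li and Zhang (2026) and Zhou (2026) gave minimax and no-harm results for black-box guides in mean regression, with the guide fixed or trained on independent data. Russo and Zou (2016) allowed dependence but measured it by mutual information, which a strong mixing coefficient does not control.

The closest work is that of Baraud, Giraud, and Huet (2014), who selected among estimators of a Gaussian mean that depend on the data in an unknown way. Their remainder is the cost of approximating a candidate by a linear space plus the cost of estimating within that space. For a general candidate of smoothness $s$, this has order $n^{-2s/(2s+d)}$, which is the error one can reach with no guide at all.

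### 1.2 The Price of a Data-Dependent Guide

We find the optimal remainder over the whole range from an independent guide to an unrestricted one. Under the smoothness, density and mixing assumptions of Section 3, and with a large enough constant factor, it has order
$$\Delta_n(a)=n^{-1}+\min\{(a/n)^{2s/(2s+d)},\ n^{-4s/(4s+d)}\},\tag{1}$$
where $a\in[0,1/4]$ is the strong mixing coefficient between the guide and the sample. Dependence is therefore free when $a\le n^{-d/(2s)}$. When $a\ge n^{-d/(4s+d)}$, it costs as much as showing the whole sample to an adversary. Even then the price is the rate of nonparametric *testing*, which is polynomially smaller than the rate of estimation. This improvement is lost if the constant factor must be below 2.

Several ingredients are borrowed. Our confidence ball follows Juditsky and Lambert-Lacroix (2003) and Robins and van der Vaart (2006), with a sign statistic like that of Zheng (1998). Projection on a confidence region was used to improve estimators by Alquier (2008). The mixtures in the lower bounds are of Ingster's type (Ingster and Suslina 2003). Leakage is controlled by the covariance inequality that Dehling and Philipp (1982) derived from Grothendieck's inequality. To our knowledge, the rate (1), the barrier at factor 2, and the separation between $\alpha$- and $\beta$-mixing in Section 4 are new.

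Section 2 defines the estimator, and Section 3 gives the upper and lower bounds. Section 4 treats guides trained on the past of the series. All proofs are in the Appendix.

## 2. THE SAFEGUARDED QUANTILE ESTIMATOR

We observe $Z_1,\dots,Z_n$ from a stationary process $Z_t=(X_t,Y_t)\in[0,1]^d\times\mathbb R$. Fix $\pi\in(0,1)$. Let $Q(x)$ be the conditional $\pi$-quantile of $Y$ given $X=x$, and let $\varphi_\pi(u)=u(\pi-1\{u<0\})$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2([0,1]^d)$.

Fix $s,L>0$, and put $p=\lceil s\rceil-1$ and $s_*=\min(s,1)$. The Hölder ball $\mathcal H$ consists of the functions whose derivatives of orders $0,\dots,p$ are bounded by $L$ and whose derivatives of order $p$ are $(s-p)$-Hölder with constant $L$. Let $\mathcal V_j$ be the space of piecewise polynomials of degree at most $p$ on the $2^{jd}$ dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection on $\mathcal V_j$, and put $\tau_j=2^{-js}$. By Taylor's formula,
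$$\|\Pi_jg-g\|_\infty\le C_0\tau_j,\qquad g\in\mathcal H.\tag{2}$$

Choose four successive blocks $B_1,\dots,B_4$ of consecutive indices in $\{1,\dots,n\}$. Their lengths, and the three gaps between them, must be at least $c_Bn$ for a fixed $c_B>0$. In particular, $B_1$ may hold most of the sample. There are two candidates.

- The *benchmark* $\tilde Q$ is any estimator computed from $B_1$, such as a local polynomial quantile fit with a data-driven bandwidth.
- The *guide* $\hat q$ is any random element of $L_2$. It may be a parametric fit, a complete guided smoother, or the output of a black box. We receive the function, but not the mechanism that produced it.

We first replace both candidates by their $L_2$ projections on the closed convex set $\mathcal H$. If $Q\in\mathcal H$, this does not increase either error, so all our bounds also hold in terms of the original candidates. The estimator uses three constants $K_0,K_1,K_2$.

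**Step 1 (smoothed validation).** If $\hat q\ne\tilde Q$, let $j\ge0$ be the smallest integer with $\tau_j\le\|\hat q-\tilde Q\|/K_0$. Let $\check Q$ be the candidate $F\in\{\tilde Q,\hat q\}$ that minimizes
$$\sum_{i\in B_4}\varphi_\pi\{Y_i-\Pi_jF(X_i)\},$$
with ties going to $\tilde Q$. If the candidates coincide, all estimators below equal their common value.

**Step 2 (error of the benchmark).** Put $r_n=n^{-2s/(4s+d)}$. Let $J\le J'$ be the smallest integers with $2^{-Js}\le r_n$ and $2^{-J's_*}\le r_n$. On each cube of level $J'$, let $\bar Q$ be the value of $\tilde Q$ at the center, rounded toward zero to a multiple of $r_n$. With an orthonormal basis $(\psi_k)$ of $\mathcal V_J$, define
$$S_b=\sum_k\psi_k\,\frac1{|B_b|}\sum_{i\in B_b}\big[\pi-1\{Y_i\le\bar Q(X_i)\}\big]\psi_k(X_i),\qquad b=2,3,$$
and
$$\hat R=f_-^{-1}\max\{\langle S_2,S_3\rangle,0\}^{1/2}+K_1r_n.$$
Here $f_-$ is the lower density bound in Assumption (A2) below.

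**Step 3 (mixing).** The *safeguarded estimator* is
$$\hat Q=\hat\lambda\hat q+(1-\hat\lambda)\tilde Q,\qquad
\hat\lambda=\begin{cases}\min\{1,\hat R/\|\hat q-\tilde Q\|\}&\text{if }\hat R>K_2r_n\text{ or }\check Q=\hat q,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
Its *cautious version* $\hat Q_0$ omits Step 1 and sets $\hat\lambda=0$ whenever $\hat R\le K_2r_n$.

*Remark 1.* Linear mixtures of a parametric and a nonparametric fit are classical (Fan and Ullah 1999). What matters in (3) is the weight. The guide may move the benchmark by no more than the benchmark's own estimated error, and the guide plays no part in that estimate. Validation, which a dependent guide can distort, is consulted only when this error is too small to be measured.

## 3. MINIMAX THEORY

For random elements $U$ and $V$, let
$$\alpha(U,V)=\sup_{E\in\sigma(U),\,F\in\sigma(V)}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|.$$
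This coefficient never exceeds $1/4$, so the value $a=1/4$ places no restriction on a guide. Write $\alpha(t)=\alpha((Z_i)_{i\le0},(Z_i)_{i\ge t})$.

*Assumptions (A).*

(A1) $Q\in\mathcal H$.

(A2) $(X,Y)$ has a density $f$ with $f\le f_+$ everywhere and $f(x,y)\ge f_->0$ for $|y|\le L$. For every $t\ge1$, $(X_0,X_t)$ has a density bounded by $M\ge1$.

(A3) $\alpha(t)\le Mt^{-\iota}$ for all $t\ge1$, where $\iota>2$.

(A4) $\iota\ge(1+d/s_*)/2$.

(A5) $f_-<f_+$ and $f_-L<\min(\pi,1-\pi)$.

The dependence conditions in (A2) and (A3) are global versions of those of El Ghouch and Genton (2009). No continuity of the design or error density and no moment of $Y$ is needed. Condition (A4) follows from (A3) when $d\le3$ and $s\ge1$, and independent data satisfy (A3) for every $\iota$. Condition (A5) is used only for lower bounds, to ensure that the model is rich enough.

Constants may depend on $\pi,s,d,L,f_\pm,M,\iota,c_B$ and on the numbers $\eta,\delta$ below. They do not depend on $n$, $a$, the process or the candidates. Put
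$$\kappa=f_+/f_-,\qquad e_{\min}=\min\{\|\tilde Q-Q\|,\|\hat q-Q\|\},\qquad \Gamma_n(a)=n^{-1}+(a/n)^{2s/(2s+d)}.$$

Our first result bounds the harm that dependence can do to validation.

**Theorem 1.** *Assume (A1)–(A3), and let $\eta,\delta\in(0,1)$. There are constants $K_0$ and $C$ with the following property. If $\alpha(F,(Z_i)_{i\in B_4})\le a$ for $F=\tilde Q$ and for $F=\hat q$, then with probability at least $1-\delta$,*
$$\|\check Q-Q\|\le(\sqrt\kappa+\eta)\,e_{\min}+C\,\Gamma_n(a)^{1/2}.$$

Informally, a candidate with $m$ degrees of freedom behaves as if $am$ of them had been fitted to the validation data. Balancing $am/n$ against $m^{-2s/d}$ gives $\Gamma_n(a)$. For fixed $a>0$ this is the full nonparametric rate, and Steps 2 and 3 serve to reduce it.

**Theorem 2.** *Assume (A1)–(A4), and let $\eta,\delta\in(0,1)$. There are constants $K_0,K_1,K_2,C$ such that the following statements hold.*

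*(a) If $\alpha(\hat q,(Z_i)_{i\in B_4})\le a$, then with probability at least $1-\delta$,*
$$\|\hat Q-Q\|\le(1+\kappa+\eta)\,e_{\min}+C\,\Delta_n(a)^{1/2}.$$

*(b) With probability at least $1-\delta$, simultaneously for all functions $\hat q\in L_2$,*
$$\|\hat Q_0-Q\|\le(1+\kappa+\eta)\|\tilde Q-Q\|\quad\text{and}\quad\|\hat Q_0-Q\|\le\max\{\|\hat q-Q\|,K_2r_n\}.$$

By part (b), the analyst may inspect the data without restriction before proposing a guide. The result stays within a constant factor of the benchmark, and it is at least as accurate as the guide down to the level $K_2r_n$.

For the converse, a *rule* is any measurable function $T$ of $(Z_1,\dots,Z_n,\hat q)$ with values in $L_2$. It need not select or mix the candidates, and it may depend on $a$. An *iid model* is an iid process satisfying (A1) and (A2).

**Theorem 3.** *Assume (A5).*

*(a) There is $c_1>0$ such that, for all $n$, all $a\in[0,1/4]$ and every rule $T$,*
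$$\mathbb P\{\|T-Q\|\ge c_1\Delta_n(a)^{1/2}\}>1/4$$
*in at least one of two situations:*

- *(i) an iid model with $Q=0$, and a guide $\hat q\in\mathcal H$ with $\alpha(\hat q,(Z_1,\dots,Z_n))\le a$;*
- *(ii) an iid model with the exact, nonrandom guide $\hat q=Q$.*

*(b) For each $c\in[1,2)$ there is $c_2>0$ such that, for all $n$ and every rule $T$, some iid model and some data-dependent guide $\hat q\in\mathcal H$ satisfy*
$$\mathbb P\big[\|T-Q\|>c\min\{\|Q\|,\|\hat q-Q\|\}+c_2n^{-s/(2s+d)}\big]>1/4.$$

Let $\mathcal P_n(a,c)$ be the infimum of the numbers $\Delta$ with the following property. For every benchmark, some rule satisfies
$$\mathbb P\{\|T-Q\|\le c\,e_{\min}+\Delta^{1/2}\}\ge1-\delta$$
for all processes obeying (A1)–(A3) and all guides with $\alpha(\hat q,(Z_1,\dots,Z_n))\le a$. Theorems 1 and 2 bound this price from above. Theorem 3, with the benchmark $\tilde Q=0$, bounds it from below.

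**Corollary 1.** *Assume (A4), (A5) and $0<\delta\le1/4$. If $c>1+\kappa$, then $\mathcal P_n(a,c)\asymp\Delta_n(a)$, uniformly in $a\in[0,1/4]$. If $\sqrt\kappa<c<2$, then $\mathcal P_n(1/4,c)\asymp n^{-2s/(2s+d)}$.*

For unrestricted guides, the price thus changes order at a factor between $2$ and $1+\kappa$. These limits meet as $\kappa\downarrow1$. We do not locate the change exactly for fixed $\kappa>1$.

In the local linear setting, $d=1$ and $s=2$, the three regimes of (1) are as follows.

| Dependence $a=n^{-\gamma}$ | Order of the price |
|---|---|
| $\gamma\ge1/4$ | $n^{-1}$ |
| $1/9\le\gamma\le1/4$ | $n^{-4(1+\gamma)/5}$ |
| $\gamma\le1/9$, or unrestricted | $n^{-8/9}$ |

*Remark 2.* El Ghouch and Genton (2009) obtained the mean squared error $n^{-(4+2\epsilon)/5}$ for a guide whose second derivative is accurate to order $n^{-\epsilon}$. Suppose that a guided fit of unknown origin has this squared $L_2$ error. Theorem 2(b) preserves the rate for $\epsilon\le2/9$. For $\epsilon>2/9$, Theorem 3(a) shows that no rule can preserve it while also keeping the squared error at a constant curve of order $1/n$ for every guide. If instead the guided fit is built from $B_1$ alone, including the choice of model and bandwidth, then $a=O(n^{-\iota})$ and the price is $1/n$. There is no conflict with their theory, because the guides in our lower bounds do not come from a fixed smooth parametric family.

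*Remark 3.* The estimator adapts to $a$ and to the accuracy of both candidates. It does use $s$, $L$ and the bounds in Assumptions (A). We have not optimized its constants or studied it numerically.

## 4. GUIDES TRAINED ON THE PAST

Intermediate values of $a$ arise when the guide is fitted to an earlier stretch of the series. Let $\beta(t)$ be the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge t})$ and the product of its marginals.

**Theorem 4.** *(a) Assume (A1)–(A3), and let $\hat q$ be a function of $(Z_i)_{i\le0}$. Then the conclusion of Theorem 1 holds with $\Gamma_n(a)$ replaced by $n^{-1}+n^{-2s(1+\iota)/(2s+d)}$. If also $\beta(t)\le Mt^{-\iota}$, it holds for large $n$ with $\Gamma_n(a)$ replaced by $n^{-1}$.*

*(b) Assume (A5) and $2<\iota<d/(4s)$. There is $c_3>0$ such that, for large $n$ and every rule $T$,*
$$\mathbb P\{\|T-Q\|^2\ge c_3n^{-2s(1+2\iota)/(2s+d)}\}>1/4$$
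*in at least one of two situations:*

- *(i) a process satisfying (A1)–(A3) with $Q=0$, and a guide that is a function of $(Z_i)_{i\le-n}$;*
- *(ii) an iid model with $\hat q=Q$.*

The bound in (b) is polynomially larger than $1/n$. In this range, a gap as long as the whole sample makes the guide as good as independent under $\beta$-mixing. Under $\alpha$-mixing at the same rate, no rule achieves this. The exponents in (a) and (b) do not match, and we leave the exact price for this particular class of guides open.

## APPENDIX

Write $P_b$ for the average over $B_b$. Write $P$ for the integral under the law of $Z_0$, with any random ingredient of the integrand held fixed, and put $\nu_b=P_b-P$. Let $\varepsilon=y-Q(x)$. The constant $C$ may change between occurrences.

### A.1 Two Auxiliary Lemmas

**Lemma 1.** *Assume (A2) and (A3), and let $\psi(x,y)$ be nonrandom.*

*(a) If $|\psi(x,y)|\le\Psi(x)$, then $\mathbb E(\nu_b\psi)^2\le C\|\Psi\|^2/n$.*

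*(b) If $|\psi|\le1\{x\in I,|\varepsilon|\le t\}$ for a cube $I$, then $\mathbb E(\nu_b\psi)^2\le C|I|\,t^{1-2/\iota}/n$.*

*Proof.* We use $|\mathrm{Cov}(U,V)|\le4\alpha(U,V)\|U\|_\infty\|V\|_\infty$ and $\sum_{k\ge1}\min(u,k^{-\iota})\le Cu^{1-1/\iota}$ for $u\le1$.

(a) Take $\|\Psi\|=1$. For $l\in\mathbb Z$, the set $\{2^{l-1}<\Psi\le2^l\}$ has volume $v_l\le\min(1,4^{1-l})$. Split $\psi$ according to these sets. The covariance at lag $k\ge1$ between pieces $l$ and $l'$ is at most $C2^{l+l'}\min(v_lv_{l'},k^{-\iota})$ in absolute value. The sum over $k,l,l'$ is therefore at most $C(\sum_l2^lv_l^{1-1/\iota})^2$, which is bounded because $\iota>2$. The variance term is at most $M$.

(b) By (a), we may assume $t\le1$. Put $v=|I|$. The variance term is at most $Cvt$, and the covariance at lag $k$ is bounded by $C\min(vt,v^2,k^{-\iota})$. These covariances sum to at most $C\{v\min(t,v)\}^{1-1/\iota}\le Cvt^{1-2/\iota}$. ∎

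**Lemma 2.** *Let $\xi$ be a random vector with $\mathbb E|\xi|^2\le D$. Let $\mathbf W$ be a random matrix with Frobenius norm at most 1 and $\alpha(\mathbf W,\xi)\le a$. Suppose that $\mathbb E|\mathbf w\xi|^2\le\sigma^2$ for every possible value $\mathbf w$ of $\mathbf W$, held fixed. Then, for $\delta\in(0,1]$, with probability at least $1-2\delta$,*
$$|\mathbf W\xi|^2\le10\,\delta^{-2}(\sigma^2+aD).$$

*Proof.* Bounded random elements $U,V$ of a Euclidean space satisfy
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha(U,V)\,\|U\|_\infty\|V\|_\infty$$
in every dimension (Dehling and Philipp 1982). Let $\bar\xi=\xi1\{|\xi|^2\le D/\delta\}$. Apply the inequality to $U=\mathbf W^T\mathbf W$ and $V=\bar\xi\bar\xi^T$, with the Frobenius inner product. Since $\langle\mathbb EU,\mathbb EV\rangle\le\sigma^2$, we get
$$\mathbb E|\mathbf W\bar\xi|^2\le\sigma^2+10aD/\delta.$$
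Now apply Markov's inequality to $|\mathbf W\bar\xi|^2$ and to $|\xi|^2$. ∎

### A.2 Proof of Theorem 1

Let $\ell_g=\varphi_\pi(\varepsilon-g(x))-\varphi_\pi(\varepsilon)$ and $e=\pi-1\{\varepsilon\le0\}$. The identity of Knight (1998) reads
$$\ell_g=-ge+\Lambda(g),\qquad\Lambda(g)=\int_0^{g(x)}\big[1\{\varepsilon\le v\}-1\{\varepsilon\le0\}\big]dv.$$
We have $P(ge)=0$ and
$$|\Lambda(g)-\Lambda(h)|\le|g-h|\,1\{|\varepsilon|\le\max(|g|,|h|)\}.\tag{A.1}$$
If $Q+g\in\mathcal H$, then (A2) gives
$$f_-\|g\|^2/2\le P\ell_g\le f_+\|g\|^2/2.\tag{A.2}$$

**Lemma 3.** *Assume (A1)–(A3). Let $F$ be a random element of $\mathcal H$ with $\alpha(F,(Z_i)_{i\in B_4})\le a$. Put $g=F-Q$ and $g_j=\Pi_jF-Q$. For each $\eta'>0$ there is $C'$ such that, for every $K\ge2$, with probability at least $1-C'K^{-1/2}$,*
$$|P_4\ell_{g_j}-P\ell_g|\le\eta'\|g\|^2+C'\tau_j^2\quad\text{for all }j\ge0\text{ with }\tau_j^2\ge K\Gamma_n(a).$$

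*Proof.* Fix such a $j$. Write $\tau=\tau_j$, $m=2^{jd}=\tau^{-d/s}$, and
$$\delta_j^2=\frac{1+am}{n\tau^2}\le\frac{2\Gamma_n(a)}{\tau^2}\le1.\tag{A.3}$$
The first inequality holds because $am/(n\tau^2)=\{(a/n)^{2s/(2s+d)}/\tau^2\}^{(2s+d)/(2s)}$.

*The linear term.* We have $g_j=\Pi_jg+(\Pi_jQ-Q)$. The second summand is nonrandom and bounded by $C_0\tau$. By Lemma 1(a) and Chebyshev's inequality, its contribution to $|\nu_4(g_je)|$ is at most $\tau^2$, except with probability $C\delta_j^2$.

For the first summand, let $\xi$ have coordinates $\nu_4(\psi e)$, where $\psi$ runs through an orthonormal basis of $\mathcal V_j$. Let $\mathbf W$ be the normalized row of coefficients of $\Pi_jg$, taken to be zero if $\Pi_jg=0$. By Lemma 1(a), Lemma 2 applies with $\sigma^2=C/n$, $D=Cm/n$ and $\delta=\delta_j$. Hence, except with probability $C\delta_j$,
$$|\nu_4(g_je)|\le C\tau\|g\|+\tau^2.\tag{A.4}$$

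*The nonlinear term.* Fix $\epsilon\in(0,1)$, and call the numbers $2^lC_0\tau/\epsilon$, $l\ge0$, *heights*. On each cube $I$ of level $j$, let $t(x)=t_I$ be the smallest height that is at least $\sup_I|g_j|$. Only heights below a constant $C_\epsilon$ can occur. Equivalence of norms on polynomials gives
$$\|t\|^2\le C_1\|g\|^2+C_\epsilon\tau^2,\tag{A.5}$$
where $C_1$ does not depend on $\epsilon$.

On $I$, the polynomial $\Pi_jg$ is within $\epsilon t_I$ of $g_j$, so it is bounded by $2t_I$. Fix a finite $\epsilon$-net, in the supremum norm, of the polynomials of degree at most $p$ that are bounded by 2 on the unit cube. Transport this net to each $I$. We can then choose a function $h$, equal on each $I$ to $t_I$ times a net element, with $|h|\le2t$ and $|g_j-h|\le2\epsilon t$.

Put $\chi=2\epsilon t\,1\{|\varepsilon|\le2t\}$. By (A.1),
$$|\nu_4\Lambda(g_j)|\le|\nu_4\Lambda(h)|+|\nu_4\chi|+2P\chi,\qquad P\chi\le8\epsilon f_+\|t\|^2.\tag{A.6}$$

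Index a new vector $\xi$ by a cube $I$, a height $u\le C_\epsilon$ and a net element $w$, with coordinates
$$\xi_{I,u,w}=\nu_4\{\Lambda(uw)1_I\}/(u|I|^{1/2}).$$
By Lemma 1(b), each coordinate has second moment at most $Cu^{1-2/\iota}/n$. The sum over heights is geometric, so $\mathbb E|\xi|^2\le C_\epsilon m/n$.

Now $\nu_4\Lambda(h)$ is the inner product of $\xi$ with an $F$-measurable vector. That vector has one nonzero entry $t_I|I|^{1/2}$ for each cube, so its norm is $\|t\|$. For each of its possible values, Lemma 1(a) bounds the second moment of the inner product by $C\|t\|^2/n$. Lemma 2 therefore gives $|\nu_4\Lambda(h)|\le C_\epsilon\tau\|t\|$, except with probability $2\delta_j$. The same argument, with coordinates $\nu_4(1\{x\in I,|\varepsilon|\le2u\})/|I|^{1/2}$, gives the same bound for $|\nu_4\chi|$.

*Conclusion.* By (2) and (A.1), $|P\ell_{g_j}-P\ell_g|\le C\tau(\|g\|+\tau)$. Choose $\epsilon$ so that $16\epsilon f_+C_1\le\eta'/2$, and combine (A.4)–(A.6). This proves the inequality at level $j$, except with probability $C\delta_j$. By (A.3), the $\delta_j$ at the admissible levels sum to at most $CK^{-1/2}$. ∎

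To prove the theorem, apply Lemma 3 to each candidate separately. Take $K$ so large that both conclusions hold with probability at least $1-\delta$. Take $K_0>2L$. Then the level $j$ chosen in Step 1 is positive, and
$$K_0\tau_j\le\|\hat q-\tilde Q\|<2^sK_0\tau_j.$$

If $\tau_j^2<K\Gamma_n(a)$, the candidates are within $C\Gamma_n(a)^{1/2}$ of each other, and either choice satisfies the claim.

Otherwise, let $e_1$ and $e_2$ be the $L_2$ errors of the selected and the rejected candidate. The selection rule, Lemma 3 and (A.2) give
$$(f_-/2-\eta')e_1^2\le(f_+/2+\eta')e_2^2+2C'\tau_j^2,\qquad\tau_j^2\le2(e_1^2+e_2^2)/K_0^2.$$
Choosing first $\eta'$ small and then $K_0$ large yields $e_1\le(\sqrt\kappa+\eta)e_2$. ∎

### A.3 Proof of Theorem 2

Write $r=r_n$ and $\tilde e=\|\tilde Q-Q\|$. We first show that, for $K_1$ large, with probability at least $1-\delta/2$,
$$\tilde e\le\hat R\le\kappa\tilde e+2K_1r.\tag{A.7}$$

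*The population quantity.* We have $|\bar Q|\le L$ and $\|\bar Q-\tilde Q\|_\infty\le Cr$. Let
$$\mu(x)=\int_{\bar Q(x)}^{Q(x)}f(x,y)\,dy=\bar f(x)\{Q(x)-\bar Q(x)\},\qquad f_-\le\bar f\le f_+,$$
and put $\rho=\|\Pi_J\mu\|$. The function $h=\Pi_J(Q-\tilde Q)$ satisfies $\|h-(Q-\bar Q)\|\le Cr$. Hence
$$\rho\|h\|\ge\langle\mu,h\rangle\ge f_-\|h\|^2-Cr\|h\|.$$
Together with $\rho\le\|\mu\|$, this gives
$$f_-\tilde e-Cr\le\rho\le f_+\tilde e+Cr.\tag{A.8}$$

*The fluctuations.* Put $\xi_b=S_b-\Pi_J\mu$ for $b=2,3$. For $\psi\in\mathcal V_J$,
$$\langle\psi,\xi_b\rangle=\nu_b\big[\psi(x)(\pi-1\{y\le\bar Q(x)\})\big].$$
Choose an orthonormal basis $(\psi'_k)$ of $\mathcal V_{J'}\supset\mathcal V_J$ in which each element is supported on one cube of level $J'$. Let $\Xi_b$ have coordinates $\nu_b[\psi'_k(x)(\pi-1\{y\le v\})]$, where $v$ runs through the multiples of $r$ in $[-L,L]$. Since $r\ge n^{-1/2}$, (A4) bounds the number of coordinates by $Cr^{-1-d/s_*}\le Cn^\iota$. Thus $\mathbb E|\Xi_b|^2\le Cn^{\iota-1}$ by Lemma 1(a).

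The function $\bar Q$ takes one grid value on each cube of level $J'$. Therefore $\langle\psi,\xi_b\rangle$ is the inner product of $\Xi_b$ with a vector of norm $\|\psi\|$ that is determined by $(\psi,\bar Q)$. For fixed $(\psi,\bar Q)$, its second moment is at most $C\|\psi\|^2/n$. If $\psi$ depends only on blocks before $B_b$, then $\alpha((\psi,\bar Q),\Xi_b)\le Cn^{-\iota}$. After normalization, Lemma 2 thus applies with $\sigma^2+aD\le C/n$.

We use it three times:

1. with $\psi=\Pi_J\mu$ and $b=2$;
2. with $\psi=S_2$ and $b=3$;
3. with $b=2$ and the matrix that has one row for each basis function of $\mathcal V_J$.

Put $m=2^{Jd}$. With probability at least $1-\delta/2$, we obtain
$$|\langle\Pi_J\mu,\xi_2\rangle|\le\frac{C\rho}{\sqrt n},\qquad|\langle S_2,\xi_3\rangle|\le\frac{C\|S_2\|}{\sqrt n},\qquad\|\xi_2\|\le C\sqrt{\frac mn}.$$
Now $\langle S_2,S_3\rangle=\rho^2+\langle\Pi_J\mu,\xi_2\rangle+\langle S_2,\xi_3\rangle$ and $\sqrt m/n\le Cr^2$. Hence $|\langle S_2,S_3\rangle-\rho^2|\le C(\rho r+r^2)$. Considering $\rho\ge r$ and $\rho<r$ in turn, we find
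$$\big|\max\{\langle S_2,S_3\rangle,0\}^{1/2}-\rho\big|\le Cr.$$
With (A.8), this proves (A.7).

*The estimators.* The event (A.7) does not involve $\hat q$. On this event, $Q$ lies in the ball with center $\tilde Q$ and radius $\hat R$. Each of $\hat Q$ and $\hat Q_0$ is the projection of one candidate on that ball. Its error is therefore at most the error of that candidate, and also at most $\tilde e+\hat R$.

Suppose that $\hat R>K_2r$. For $K_2$ large, (A.7) implies $\hat R\le(\kappa+\eta)\tilde e$. Both estimators then project $\hat q$, and their error is at most
$$\min\{\|\hat q-Q\|,(1+\kappa+\eta)\tilde e\}.$$

Suppose that $\hat R\le K_2r$. Then $\hat Q_0=\tilde Q$ and $\tilde e\le K_2r$, which completes (b). The estimator $\hat Q$ projects $\check Q$, so its error is at most $\min\{\|\check Q-Q\|,2K_2r\}$. Apply Theorem 1 with failure probability $\delta/2$ and coefficient $a'=\max(a,Cn^{-\iota})$. Since (A4) implies $\iota\ge d/(2s)$, we have $\Gamma_n(a')\le C\Gamma_n(a)$. Part (a) follows from $\min\{\Gamma_n(a),r^2\}\le\Delta_n(a)$. ∎

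### A.4 Proof of Theorem 3

**Lemma 4.** *Let $\zeta\in[-1,1]^m$ be a function of a random element $V$. Suppose that the law of $\zeta$ is unchanged when any one coordinate changes sign. Given $V$, let $U\in\{-1,1\}^m$ have independent coordinates with means $\zeta_j$. Let $\sigma$ be an independent fair sign. Then*
$$\alpha(U,V)\le\max_j(\mathbb E\zeta_j^2)^{1/2},\qquad\alpha(\sigma U,V)\le\max_{j\ne k}(\mathbb E\zeta_j^2\zeta_k^2)^{1/2}.$$

*Proof.* Expand the indicator of a subset of $\{-1,1\}^m$ as $\sum_Ac_A\prod_{j\in A}u_j$, where $\sum_Ac_A^2\le1$. Evaluated at $U$, it has conditional expectation $\sum_Ac_A\prod_{j\in A}\zeta_j$. Evaluated at $\sigma U$, only the terms with $|A|$ even survive. By sign invariance, the products are orthogonal. Since $|\zeta_j|\le1$, the standard deviation of the conditional expectation is at most the stated bound in each case. The Cauchy–Schwarz inequality completes the proof. ∎

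*The models.* By (A5), we can fix $f_*\in(f_-,f_+)$ with $f_*L<\min(\pi,1-\pi)$. Let $\mathsf P_0$ be the uniform law on $[0,1]^d\times[-\pi/f_*,(1-\pi)/f_*]$. Its quantile function is $Q=0$.

Divide $[0,1]^d$ into $m=k^d$ equal cubes $I_j$. Fix a nonzero smooth function $\Phi\ge0$ with compact support in $(0,1)^d$, and let $q$ equal $c_0k^{-s}$ times a rescaled copy of $\Phi$ on each cube. For $u\in\{-1,1\}^m$ and $x\in I_j$, put
$$Q_u(x)=u_jq(x),\qquad\omega(x,y)=\frac{q(x)}{L-q(x)}\,\mathrm{sgn}(y)1\{|y|\le L\},\qquad\frac{d\mathsf P_u}{d\mathsf P_0}=1+u_j\omega.$$
For small $c_0$, we have $Q_u\in\mathcal H$, the iid model $\mathsf P_u$ satisfies (A2), and $\theta:=\sup|\omega|\le1/2$.

The quantile function of $\mathsf P_u$ is $Q_u$. Indeed, when $u_j=1$, the conditional distribution function at $q=q(x)$ equals
$$\pi-\frac{f_*Lq}{L-q}+f_*q\Big(1+\frac q{L-q}\Big)=\pi,$$
and the case $u_j=-1$ is symmetric. The norm $\varrho=\|Q_u\|$ does not depend on $u$, and $\varrho\asymp\theta\asymp m^{-s/d}$.

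In the *exact-guide experiment*, $U$ is uniform on $\{-1,1\}^m$, the sample is drawn from $\mathsf P_U^n$, and $\hat q=Q_U$. This is a mixture of situations of type (ii). Put $\mathcal L_j^\pm=\prod_{i:X_i\in I_j}\{1\pm\omega(Z_i)\}$. Given the sample, the $U_j$ are independent with means
$$\zeta_j=\frac{\mathcal L_j^+-\mathcal L_j^-}{\mathcal L_j^++\mathcal L_j^-}=\tanh\Big\{\sum_{i:X_i\in I_j}\operatorname{artanh}\omega(Z_i)\Big\}.\tag{A.9}$$

*Part (a).* It suffices to treat the two summands of (1) separately.

For the term $1/n$, take $m=1$, replace $c_0$ by $c_0n^{-1/2}$, and use the nonrandom guide $Q_1$. The total variation distance between $\mathsf P_0^n$ and $\mathsf P_1^n$ is at most $\frac12\{(1+\theta^2)^n-1\}^{1/2}<1/2$. The disjoint events $\{\|T\|<\varrho/2\}$ and $\{\|T-Q_1\|<\varrho/2\}$ therefore cannot both have probability at least $3/4$ under their respective laws. Here $\varrho\asymp n^{-1/2}$.

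For the other term, let $a>0$, and take the smallest $k$ with
$$2n\theta^2/m\le a,\qquad n^2\theta^4/m\le1/20.$$
Then $\varrho^2$ is at least a constant multiple of the minimum in (1).

Define the *null experiment* as follows. Draw the sample from $\mathsf P_0^n$. Draw $U$ with conditionally independent coordinates and means (A.9), and set $\hat q=Q_{\sigma U}$ for an independent fair sign $\sigma$.

We check that this is a situation of type (i). Given the covariates, the $\zeta_j$ are independent and symmetric. Their conditional second moments are at most $2\theta^2N_j$, where $N_j$ is the number of covariates in $I_j$. Since $\mathbb EN_jN_l\le n^2/m^2$ for $j\ne l$, Lemma 4 gives
$$\alpha(\hat q,(Z_1,\dots,Z_n))\le2n\theta^2/m\le a.$$

Given $\sigma=1$, the guide has the same conditional law given the sample in both experiments. It remains to compare the laws of the samples. Let $\bar{\mathsf P}$ be the average of the $\mathsf P_u^n$, and let $v=\int_{x\in I_1}\omega^2d\mathsf P_0\le\theta^2/m$. For independent uniform $u,u'$,
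$$\int\Big(\frac{d\bar{\mathsf P}}{d\mathsf P_0^n}\Big)^2d\mathsf P_0^n=\mathbb E\Big(1+v\sum_ju_ju'_j\Big)^n\le\cosh^m(nv)\le e^{1/40}.$$
The total variation distance is therefore below $0.1$.

Suppose that $\mathbb P(\|T\|<\varrho/2)\ge3/4$ in the null experiment. This probability is then at least $1/2$ given $\sigma=1$, and hence at least $0.4$ in the exact-guide experiment. On this event $\|T-Q_U\|>\varrho/2$. So the claim holds in situation (ii) for some $u$.

*Part (b).* For a small $\epsilon>0$, take the smallest $k$ with $n\theta^2/m\le\epsilon$. Then $\varrho\ge c_\epsilon n^{-s/(2s+d)}$. Draw $V$ uniformly from $\{-1,1\}^m$ and the sample from $\mathsf P_V^n$. Independently over $j$, set
$$U_j=V_j\ \text{ with probability }\frac{2\max(V_j\zeta_j,0)}{1+|\zeta_j|},\qquad U_j=-V_j\ \text{ otherwise},$$
and let $\hat q=Q_U$. For each value of $V$, this is an iid model with a data-dependent guide.

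Given the sample, the $U_j$ are independent. If $\zeta_j\ge0$, then
$$\mathbb P(U_j=1\mid Z_1,\dots,Z_n)=(1-\zeta_j)/2+\zeta_j=(1+\zeta_j)/2,$$
and the case $\zeta_j<0$ is symmetric. The sample and the guide thus have exactly the same joint law as in the exact-guide experiment.

The density of $\bar{\mathsf P}$ with respect to $\mathsf P_0^n$ is $\prod_j(\mathcal L_j^++\mathcal L_j^-)/2$. Given the covariates, its factors are independent with mean one under $\mathsf P_0^n$. Hence
$$\mathbb P(U_j=V_j)=\mathbb E|\zeta_j|=\tfrac12\int|\mathcal L_j^+-\mathcal L_j^-|\,d\mathsf P_0^n\le(e^\epsilon-1)^{1/2}.$$
Put $\epsilon'=10(e^\epsilon-1)^{1/2}$. By Markov's inequality, $\|Q_U-Q_V\|\ge2\varrho\sqrt{1-\epsilon'}$ with probability at least $0.9$.

Suppose that the claim fails for $T$, and write $z=c_2n^{-s/(2s+d)}$. The exact-guide experiment shows that $\mathbb P(\|T-Q_U\|\le z)\ge3/4$. The present experiment shows that $\mathbb P(\|T-Q_V\|\le c\varrho+z)\ge3/4$. The three events must intersect, so
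$$2\varrho\sqrt{1-\epsilon'}\le c\varrho+2z.$$
Since $c<2$, this is false when first $\epsilon$ and then $c_2$ are small enough. ∎

### A.5 Proof of Theorem 4

*Part (a).* Both candidates are separated from $B_4$ by a gap of at least $c_Bn$, so Theorem 1 applies with $a=Cn^{-\iota}$. Under $\beta$-mixing, apply Lemma 3 with $a=0$ to an independent copy of each candidate. The event in that lemma depends only on the candidate and on $(Z_i)_{i\in B_4}$. Returning to the true joint law therefore changes its probability by at most $M(c_Bn)^{-\iota}$. The rest of the proof of Theorem 1 is unchanged.

*Part (b).* We use the models of Section A.4. Put $n'=402n$, and take the smallest $k$ with $\theta(n'/m)^{1/2}\le(n')^{-\iota}$. Then
$$\varrho^2\asymp n^{-2s(1+2\iota)/(2s+d)},\qquad m\asymp n^{d(1+2\iota)/(2s+d)}.$$
Because $\iota<d/(4s)$, the last exponent exceeds $2\iota$. Hence $m/n^2\to\infty$.

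*The process.* Put $S=\mathrm{sgn}(Y)1\{|Y|\le L\}$, so that $\omega$ depends only on $(X,S)$. Under $\mathsf P_0$, the law of $Y$ given $S$ has no atoms. By partitioning its support, we can identify $Y$, up to null sets, with a vector $(S,D,U,V)$ of independent components. Here $D$ is Bernoulli with mean $1/(20n)$, $U$ is uniform on $\{-1,1\}^m$, and $V$ is uniform on $[0,1]$.

Let $(X_t,S_t,D_t,V_t)$, $t\in\mathbb Z$, be iid with these laws. Call $t$ *marked* if $D_t=1$. The *segment* of a marked time $t$ consists of the times in $(t,t+n']$ that precede the next mark. We draw $U_t$ using independent auxiliary variables attached to time $t$, one for each coordinate.

- If $t$ is unmarked, $U_t$ is uniform.
- If $t$ is marked, the coordinates of $U_t$ are conditionally independent. Coordinate $j$ has mean equal to the value of $\omega$ at the first time in the segment whose covariate lies in $I_j$. The mean is zero if there is no such time.

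Build $Y_t$ from $(S_t,D_t,U_t,V_t)$. By symmetry of the $S_i$, the vector $U_t$ is uniform and independent of $(X_t,S_t,D_t,V_t)$. The process $(Z_t)$ is therefore stationary with marginal law $\mathsf P_0$ and iid covariates. Also $\alpha(t)=0$ for $t>n'$.

To bound $\alpha(1)$, let $t_0$ be the last mark at or before time 0. Let $U'$ collect the coordinates of $U_{t_0}$ whose cubes the segment has not visited by time 0. Let $\mathcal C$ be generated by all the underlying iid variables up to time 0, except the auxiliary variables used for $U'$. The past is determined by $\mathcal C$ and $U'$. The future is determined by the underlying variables at positive times, which are independent of $\mathcal C$.

Given $\mathcal C$, the conditional means of the coordinates of $U'$ have a sign-invariant law and second moments at most $\theta^2n'/m$. Applying the first bound of Lemma 4 conditionally on $\mathcal C$, and averaging, gives
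$$\alpha(1)\le\theta(n'/m)^{1/2}\le(n')^{-\iota}.$$
Thus (A1)–(A3) hold.

*The guide.* Let $t_1$ be the last mark at or before time $-n$, and set $\hat q=Q_{U_{t_1}}$. This is a function of $(Z_i)_{i\le-n}$. Consider two events:

- $E$: no time in $\{1,\dots,n\}$ is marked, and $X_1,\dots,X_n$ lie in distinct cubes;
- $E'$: no time in $(-n,0]$ is marked, $t_1\ge n-n'$, and no $X_i$ with $n-n'<i\le0$ shares a cube with any of $X_1,\dots,X_n$.

On $E$, the law of the sample agrees with $\mathsf P_0^n$. It also agrees with $\bar{\mathsf P}$, whose density with respect to $\mathsf P_0^n$ equals 1 there. For large $n$,
$$\mathbb P(E)\ge0.95-n^2/m\ge0.9.$$
Given any sample in $E$, the probability of $E'$ is at least $0.95(1-e^{-20})(1-nn'/m)\ge0.9$.

On $E\cap E'$, each sample time is a first visit to its cube within the segment of $t_1$. Given the sample and $E'$, the coordinates of $U_{t_1}$ are therefore independent. Their means are $\omega(Z_i)$ on the cube of $X_i$ and, by symmetry of the remaining signs, zero elsewhere. This is the conditional law (A.9). So, on $E$, the joint law of the sample and the guide is at least $0.9$ times their law in the exact-guide experiment.

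Suppose that $\mathbb P(\|T-Q\|\ge\varrho/2)\le1/4$ in every situation of type (ii). Then $\|T\|>\varrho/2$ with probability at least $3/4$ in the exact-guide experiment. For our process, this probability is at least $0.9(3/4-0.1)>1/4$. The claim then holds in situation (i). ∎
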